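# A Short Proof of the Identifiability of Normal Mixtures of Polynomial Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noel and Schiltz, extending a theorem of Hennig, showed that a normal mixture of polynomial trajectories is identifiable if it has fewer clusters than the number of hyperplanes needed to cover the design points at some measurement time. We prove this theorem by dividing a difference of characteristic functions by one of its terms and taking an average. The identifiability of ordinary normal mixtures is not used; it comes out as a special case.

**Keywords:** Identifiability, Finite Mixture Models, Characteristic Functions.

## 1 Introduction

The clusters found by a mixture model can be interpreted only if the distribution of the data determines them. When the cluster means depend on covariates, this is a condition on the design as well as on the error distribution.

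For mixtures without covariates, Teicher ([10]) settled the univariate normal case and Yakowitz and Spragins ([11]) the multivariate one. Hennig ([4]) showed that mixtures of linear regressions can fail to be identifiable, and gave a sufficient condition in terms of hyperplanes covering the design. Grün and Leisch ([3]) studied conditions of this kind for generalized linear models. Noel and Schiltz ([8], Theorem 2) extended Hennig's theorem to polynomial trajectories.

Their proof, like Hennig's, has two stages. First, the identifiability of normal mixtures is quoted to recover all the components for each subject. Then the components of different subjects are matched. The second stage is essentially the problem of recovering a finitely supported measure from its projections, treated by Rényi ([9]) and Heppes ([5]). The shortest proof we can assemble from the literature uses for it the argument of Fraiman, Moreno and Ransford ([1], Lemma 2.2). That proof still needs the first stage, which Teicher establishes by ordering all the components, comparing their transforms at infinity and removing them one at a time. The general projection theorem for mixtures in ([2], Theorem 2.1) also takes the first stage as a hypothesis.

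Here we do without the first stage. Among the components on which two models disagree, we pick one of smallest variance and subtract its mean and variance from all of them. It becomes a point mass, and only another point mass can cancel it. This puts every design point on one of the required hyperplanes. No mixture is identified along the way, there is no induction, and the only analysis needed is a bound on one elementary integral.

The ingredients are classical. Looking at an extreme variance goes back to Teicher. Cancelling a Gaussian factor is standard in deconvolution, and Nguyen and Nguyen ([7]) study the lowering of variances systematically for infinite mixtures. Counting the components that can hide a given one is the idea of Rényi and Heppes, and it is applied to the difference of two mixtures in ([2]). Our contribution is the observation that this count is needed for one component only, and that choosing it of smallest variance makes the rest of the usual proof unnecessary.

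Section two describes the model. Section three defines identifiability and computes the integral. Section four proves the theorem and then shows that the same argument covers covariates.

## 2 Finite Mixture Models

In Nagin's model (Nagin [6]), each subject $i$ of a nonempty set $I$ is measured $T$ times, at known ages $a_{i1},\dots,a_{iT}$. Fix a degree $s\ge 0$ and let $A_i$ be the matrix with columns

$$A_{it}=(1,a_{it},\dots,a_{it}^s)^\top\in\mathbb R^{s+1},\qquad 1\le t\le T.$$

A cluster is described by a row vector $\beta\in\mathbb R^{s+1}$ and a variance $\sigma^2\ge 0$. The measurements $Y_i=(Y_{i1},\dots,Y_{iT})$ of a subject in that cluster have the distribution $\mathcal N(\beta A_i,\sigma^2I_T)$, which is a point mass if $\sigma^2=0$.

The clusters and their sizes are recorded by a *mixing distribution* $J$, that is, a probability measure on $\mathbb R^{s+1}\times[0,\infty)$ with finite support $S(J)$. Subjects are independent, so the distribution of the data is

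$$F_{A,J}=\bigotimes_{i\in I}F_{A_i,J},\qquad F_{A_i,J}=\sum_{(\beta,\sigma^2)\in S(J)}J\{(\beta,\sigma^2)\}\;\mathcal N(\beta A_i,\sigma^2I_T). \tag{1}$$

## 3 Identifiability

Let $\Omega_1$ be a set of mixing distributions. The model $\mathcal C_1=(F_{A,J})_{J\in\Omega_1}$ is *identifiable* if $J\mapsto F_{A,J}$ is one-to-one on $\Omega_1$. The data distribution then determines the number of clusters and, up to relabelling, their sizes, trajectories and variances.

Denote the characteristic function of $\mathcal N(m,v)$ by

$$\varphi_{m,v}(u)=\exp\left(\iota mu-vu^2/2\right),\qquad \iota=\sqrt{-1}.$$

We need only the following instance of the classical fact that the average of a characteristic function is the mass at the origin.

**Proposition 1.** *Let $m\in\mathbb R$ and $v\ge0$. As $U\to\infty$, the average $\frac1U\int_0^U\varphi_{m,v}(u)\,du$ tends to $1$ if $m=v=0$, and to $0$ otherwise.*

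*Proof.* If $m=v=0$, the integrand is $1$. Otherwise the modulus of the integral is bounded independently of $U$: by $\int_0^\infty e^{-vu^2/2}du$ if $v>0$, and by $2/|m|$ if $v=0$. □

## 4 Identifiability of mixtures of trajectories

### 4.1 Nagin's base model

A hyperplane is a set $\{z\in\mathbb R^{s+1}:\lambda z=0\}$, where $\lambda$ is a nonzero row vector. For $1\le j\le T$, let $h_j$ be the least number of hyperplanes whose union contains $\{A_{ij}:i\in I\}$, with $h_j=\infty$ if there is no finite cover. Admitting affine hyperplanes could only lower $h_j$, so the theorem holds under that convention too.

**Theorem 1** (Noel and Schiltz [8], Theorem 2). *If there is a $j$ such that $|S(J)|<h_j$ for every $J\in\Omega_1$, then $\mathcal C_1$ is identifiable.*

*Proof.* Suppose that $F_{A,J}=F_{A,\tilde J}$ for some $J\neq\tilde J$ in $\Omega_1$. Let $(\beta^k,\sigma_k^2)$, $1\le k\le r$, be the distinct points to which $J$ and $\tilde J$ give different masses, numbered so that $\sigma_1^2$ is the smallest of their variances. Put

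$$c_k=\tilde J\{(\beta^k,\sigma_k^2)\}-J\{(\beta^k,\sigma_k^2)\}.$$

Exchanging $J$ and $\tilde J$ if necessary, we may assume that $c_1>0$.

Take any $i\in I$ and write $x=A_{ij}$. The characteristic function of $Y_{ij}$ is the same under $J$ and $\tilde J$, so $\sum_k c_k\,\varphi_{\beta^kx,\,\sigma_k^2}=0$. Dividing by $\varphi_{\beta^1x,\,\sigma_1^2}$ gives

$$\sum_{k=1}^r c_k\,\varphi_{(\beta^k-\beta^1)x,\;\sigma_k^2-\sigma_1^2}=0. \tag{2}$$

All the variances in (2) are nonnegative, so averaging as in Proposition 1 gives

$$\sum_{k\,:\ \sigma_k^2=\sigma_1^2,\ (\beta^k-\beta^1)x=0}c_k=0. \tag{3}$$

This sum contains $c_1>0$, hence also a negative term. Therefore

$$\{A_{ij}:i\in I\}\subseteq\bigcup_{k\,:\ \sigma_k^2=\sigma_1^2,\ c_k<0}\{z:(\beta^k-\beta^1)z=0\}. \tag{4}$$

Each set in this union is a hyperplane, because distinct points with the same variance have different $\beta$. There are at most $|S(J)|$ of them, because $c_k<0$ implies $(\beta^k,\sigma_k^2)\in S(J)$. Thus $h_j\le|S(J)|$, a contradiction. □

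For $s=0$ and $T=1$, the only design point is $1\in\mathbb R$ and the only hyperplane is $\{0\}$, so $h_1=\infty$. The argument above thus includes a proof of Teicher's theorem on univariate normal mixtures.

#### Numerical example

The following example, of the kind given by Hennig ([4]), illustrates the proof and shows that the inequality must be strict. Take $s=T=1$ and two subjects aged $1$ and $2$, so that $h_1=2$. Let all variances be equal. Let $J$ give mass $\frac12$ to each of the constant trajectories $0$ and $1$, and let $\tilde J$ give mass $\frac12$ to each of the trajectories $a-1$ and $2-a$.

At both ages, both models have the means $0$ and $1$. Hence $F_{A,J}=F_{A,\tilde J}$, with $|S(J)|=|S(\tilde J)|=h_1$. If we choose $\beta^1=(-1,1)$, the hyperplanes in (4) are $(1,-1)z=0$ and $(2,-1)z=0$. They contain the design points $(1,1)^\top$ and $(1,2)^\top$ respectively.

### 4.2 Addition of covariates

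The proof of Theorem 1 did not use the polynomial form of the design, and it gives more than was stated. Let $W_i$ be a matrix of known covariates with $T$ columns, and let the mean of $Y_i$ in a cluster be

$$\beta A_i+\delta W_i=\theta X_i,\qquad \theta=(\beta,\delta),\quad X_i=\begin{pmatrix}A_i\\ W_i\end{pmatrix}.$$

Mixing distributions now refer to $(\theta,\sigma^2)$, and $F_{X,J}$ is defined as in (1). Let $h$ be the least size of a finite set $\Lambda$ of nonzero row vectors such that every $i\in I$ satisfies $\lambda X_i=0$ for some $\lambda\in\Lambda$, with $h=\infty$ if there is no such set. Without covariates, $h\ge h_j$ for every $j$.

**Theorem 2.** *If $|S(J)|<h$ and $F_{X,J}=F_{X,\tilde J}$, then $J=\tilde J$, whatever the finite number of clusters of $\tilde J$.*

*Proof.* Suppose that $J\ne\tilde J$. Define $(\theta^k,\sigma_k^2)$ and $c_k$ as before, with $\sigma_1^2$ smallest, but do not exchange $J$ and $\tilde J$. Perform the division leading to (2) on the characteristic function of the whole vector $Y_i$. The $k$-th term becomes

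$$c_k\prod_{t=1}^T\varphi_{(\theta^k-\theta^1)X_{it},\;\sigma_k^2-\sigma_1^2}(u_t),$$

where $X_{it}$ is the $t$-th column of $X_i$. Averaging over $[0,U]^T$ and applying Proposition 1 to each factor, we get

$$\sum_{k\,:\ \sigma_k^2=\sigma_1^2,\ (\theta^k-\theta^1)X_i=0}c_k=0\qquad\text{for all } i\in I. \tag{5}$$

Since $c_1\neq0$, both signs occur among the points of smallest variance. Equation (5) holds whichever of these points is numbered first, so we may choose one with $c_1>0$. Every sum (5) then contains a negative term. Hence $\Lambda=\{\theta^k-\theta^1:\sigma_k^2=\sigma_1^2,\ c_k<0\}$ is admissible in the definition of $h$, and $h\le|\Lambda|\le|S(J)|$, a contradiction. □

In particular, if one $X_i$ has full row rank, then $h=\infty$ and the model is identifiable for any number of clusters. In the base model, this happens as soon as one subject is observed at $s+1$ distinct ages.

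Theorem 2 is not a restatement of the covariate results in ([8], Sections 4.2 and 4.3), which have different hypotheses. Its condition concerns $A_i$ and $W_i$ jointly, and it would not be enough to require that each block alone be identifiable and that $W_{it}$ never be a scalar multiple of $A_{it}$. Indeed, take $s=1$, observe every subject at ages $2$ and $3$, and let $W_{it}=(a_{it},1)^\top$. Then $A_i$ and $W_i$ are both invertible and $W_{it}$ is never a multiple of $A_{it}$. Yet the mean $(\beta_0+\delta_2)+(\beta_1+\delta_1)a_{it}$ does not determine $\beta$ and $\delta$.

## References

1. R. Fraiman, L. Moreno and T. Ransford. A quantitative Heppes theorem and multivariate Bernoulli distributions. *Journal of the Royal Statistical Society, Series B*, 85, 2, 293–314, 2023.
2. R. Fraiman, L. Moreno and T. Ransford. A Cramér–Wold theorem for mixtures. arXiv:2410.22038, 2024.
3. B. Grün and F. Leisch. Finite mixtures of generalized linear regression models. In: Shalabh and C. Heumann. *Recent Advances in Linear Models and Related Areas*, 205–230. Springer, 2008.
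4. C. Hennig. Identifiability of models for clusterwise linear regression. *Journal of Classification*, 17, 273–296, 2000.
5. A. Heppes. On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae*, 7, 403–410, 1956.
6. D.S. Nagin. *Group-Based Modeling of Development*. Harvard University Press, Cambridge, 2005.
7. N.N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.
8. C. Noel and J. Schiltz. Identifiability of finite mixture models with underlying normal distribution. Working paper, University of Luxembourg, hdl.handle.net/10993/45317, 2020.
9. A. Rényi. On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 3, 131–142, 1952.
10. H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 4, 1265–1269, 1963.
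11. S.J. Yakowitz and J.D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39, 209–214, 1968.
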